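# A Short Proof of the Extended Kriging Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bay and Gauthier expressed the conditional mean of a Gaussian process, observed on an arbitrary set, as a spectral series. For a continuous process on a compact space, they showed that the series converges uniformly with probability 1 and yields a regular conditional probability. We give a short, self-contained proof of both results. Uniform convergence follows from Lévy's zero-one law and one observation: a convex set carrying more than half of a symmetric distribution contains its center. Neither the Itô–Nisio theorem, Fernique's theorem nor vector-valued martingales are needed.

*Keywords:* Kriging, Gaussian processes, regular conditional probability, Karhunen–Loève expansion, Lévy's zero-one law

## 1. Introduction

In a Gaussian Hilbert space, orthogonal families are independent, so conditional expectations are orthogonal projections (see [2]). We begin with the notation needed to use this fact.

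Throughout, $(Y_x)_{x\in\mathcal X}$ is a real centered Gaussian process on a complete probability space, indexed by a separable metric space $\mathcal X$. Its covariance $K$ is continuous, and hence so is the map $x\mapsto Y_x\in L^2(\mathbb P)$. For a non-empty set $\mathcal S\subset\mathcal X$, we write $\mathbf H_{\mathcal S}$ for the closed linear span of the $Y_s$, $s\in\mathcal S$, and

$$Y_x=Z_x+\epsilon_x,\qquad Z_x\in\mathbf H_{\mathcal S},\quad \epsilon_x\perp\mathbf H_{\mathcal S}.$$

If $\mathcal S$ is finite, computing $Z_x$ amounts to solving the linear system of simple Kriging. For general $\mathcal S$, Bay and Gauthier [1] expand $Z_x$ in the eigenfunctions of an integral operator and deduce the conditional law of the whole path. The hard step is the almost sure uniform convergence of the expansion, for which there are two established routes.

The first, taken in [1], constructs a continuous version of $Z$ and then quotes the uniform convergence of Karhunen–Loève expansions [3, theorem 3.8]. That result is a case of the Itô–Nisio theorem [4], whose standard proof combines uniform tightness of the partial sums with Lévy's maximal inequality (see [5]).

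The second, the shortest we know of, obtains $\mathbb E\sup_x|Y_x|<\infty$ from Fernique's theorem, identifies the partial sums with Banach space valued conditional expectations, and applies the vector-valued martingale convergence theorem (see [6, proposition 3.6] and [7, section 4]). Steinwart [8] develops Gaussian conditioning in this way. See also [9] for Gaussian disintegration in Banach spaces.

In this note we condition only the events that $Y$ lies in a given ball. No integrability or tightness has to be established, and the continuity of $Z$ comes out as a conclusion. In place of the theorems above we use Lévy's zero-one law for a single event, and the part of it that we need is proved in a few lines in Appendix B.

The ingredients are classical. Lemma 2.1 is the usual singular value decomposition argument (cf. [10] for the reproducing kernel setting). Reflecting an independent symmetric remainder goes back to Lévy, and reflections are used in [1, 4]. On the real line, the idea behind lemma 2.2 is the convergence of conditional medians (cf. [11]). The contribution here is the proof of lemma 2.2, which we have not seen elsewhere. Section 2 proves the two theorems of [1], under their original numbers, and section 3 gives an example.

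## 2. Main results

Let $\mu$ be a finite or $\sigma$-finite Borel measure on $\mathcal S$, with full support, such that

$$\tau=\int_{\mathcal S}K(s,s)\,\mu(ds)<\infty .$$

Since $K(s,t)^2\le K(s,s)K(t,t)$, the formula $Tf(s)=\int_{\mathcal S}K(s,t)f(t)\,\mu(dt)$ defines a self-adjoint Hilbert–Schmidt operator on $L^2(\mu)$. It is positive, as (5) below confirms. Let $(\phi_n)$ be a finite or infinite orthonormal basis of $(\ker T)^\perp$ with $T\phi_n=\lambda_n\phi_n$ and $\lambda_n>0$. Extend each $\phi_n$ to $\mathcal X$ by

$$\phi_n(x)=\frac1{\lambda_n}\int_{\mathcal S}K(x,s)\phi_n(s)\,\mu(ds).$$

Integrals of $Y$ are taken along the paths of a jointly measurable version. Such a version always exists, and any continuous version is one (Appendix A).

**Theorem 2.1 (*Projection*)**

*For every $x\in\mathcal X$, with convergence in $L^2(\mathbb P)$,*

$$\mathbb E(Y_x\mid Y_s,\ s\in\mathcal S)=Z_x=\sum_n\phi_n(x)\int_{\mathcal S}\phi_n(s)Y_s\,\mu(ds).\tag{1}$$

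*The processes $Z$ and $\epsilon$ are centered, Gaussian and independent. Their covariances are given by the absolutely convergent series*

$$\operatorname{cov}(Z_x,Z_{x'})=\sum_n\lambda_n\phi_n(x)\phi_n(x'),\tag{2}$$

$$\operatorname{cov}(\epsilon_x,\epsilon_{x'})=K(x,x')-\sum_n\lambda_n\phi_n(x)\phi_n(x').\tag{3}$$

The proof consists of finding an orthonormal basis of $\mathbf H_{\mathcal S}$.

**Lemma 2.1**

*The variables $\eta_n=\lambda_n^{-1/2}\int_{\mathcal S}\phi_n(s)Y_s\,\mu(ds)$ form an orthonormal basis of $\mathbf H_{\mathcal S}$, and $\mathbb E(Y_x\eta_n)=\sqrt{\lambda_n}\,\phi_n(x)$ for all $x\in\mathcal X$. In particular, each $\phi_n$ is continuous.*

**Proof:** We have $\mathbb E\int_{\mathcal S}Y_s^2\,\mu(ds)=\tau$. So the paths are almost surely in $L^2(\mu)$, and $I(f)=\int_{\mathcal S}f(s)Y_s\,\mu(ds)$ defines a bounded operator $I:L^2(\mu)\to L^2(\mathbb P)$. By Fubini's theorem,

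$$\mathbb E\big(\xi I(f)\big)=\int_{\mathcal S}f(s)\,\mathbb E(\xi Y_s)\,\mu(ds),\qquad \xi\in L^2(\mathbb P).\tag{4}$$

The function $s\mapsto\mathbb E(\xi Y_s)$ is continuous and belongs to $L^2(\mu)$, and $\mu$ has full support. Hence $\xi$ is orthogonal to the range of $I$ if and only if it is orthogonal to every $Y_s$, $s\in\mathcal S$. The closure of the range is therefore $\mathbf H_{\mathcal S}$.

Taking $\xi=Y_x$ and then $\xi=I(g)$ in (4), we get

$$\mathbb E\big(Y_xI(f)\big)=\int_{\mathcal S}K(x,s)f(s)\,\mu(ds),\qquad \mathbb E\big(I(g)I(f)\big)=\langle Tg,f\rangle.\tag{5}$$

The first identity gives $\mathbb E(Y_x\eta_n)$. The second shows that the $\eta_n$ are orthonormal and that $I$ vanishes on $\ker T$. Thus the closed span of the $\eta_n$ is the closure of the range of $I$. ■

**Proof of theorem 2.1:** The families $(\epsilon_x)$ and $\mathbf H_{\mathcal S}$ are centered, jointly Gaussian and orthogonal, hence independent. This gives the independence of $Z$ and $\epsilon$, and the first equality in (1). By lemma 2.1, $Z_x=\sum_n\sqrt{\lambda_n}\,\phi_n(x)\eta_n$, which is the second equality. Parseval's identity gives (2), with absolute convergence, and (3) follows by orthogonality. ■

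We now turn to the conditional law of the path. For compact $\mathcal X$, we give $C(\mathcal X)$ the uniform norm. This Banach space is separable, and its Borel $\sigma$-field is generated by the evaluations. As in [1], we take $\mathcal S$ closed, since a continuous path carries the same information on $\mathcal S$ as on its closure.

Let $\mathcal C_\mu$ be the set of $y\in C(\mathcal S)$ such that every $\phi_ny$ is $\mu$-integrable (which is automatic for finite $\mu$) and the series

$$m(y)(x)=\sum_n\phi_n(x)\int_{\mathcal S}\phi_n(s)y(s)\,\mu(ds)\tag{6}$$

converges uniformly in $x\in\mathcal X$. For $y\notin\mathcal C_\mu$, put $m(y)=0$.

**Theorem 2.2 (*Regular Conditional Probability*)**

*Let $\mathcal X$ be compact and $\mathcal S$ closed. Suppose that $Y$ has a version with continuous paths, and use that version.*

1. *With probability 1, the series (1) converges uniformly on $\mathcal X$. Its sum is a continuous version of the centered Gaussian process $Z$.*
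2. *The sums obtained from two choices of $\mu$ coincide on all of $\mathcal X$ with probability 1.*
3. *For each $y\in C(\mathcal S)$, there is a Gaussian distribution $\pi(y,\cdot)$ on $C(\mathcal X)$ with mean $m(y)$ and covariance (3). The kernel $\pi$ is a regular conditional probability of $Y$ given $W=(Y_s)_{s\in\mathcal S}$. The set $\mathcal C_\mu$ is Borel, and $\mathbb P(W\in\mathcal C_\mu)=1$.*

The main step is the following lemma.

**Lemma 2.2**

*Under the hypotheses of theorem 2.2, the continuous functions $Z^n=\sum_{k\le n}\sqrt{\lambda_k}\,\eta_k\phi_k$ converge uniformly with probability 1.*

**Proof:** We may assume that there are infinitely many terms. Let $D$ be a countable dense subset of $\mathcal X$, and regard all processes as random elements of $\mathbb R^D$ with its product $\sigma$-field. Let $\mathcal G_n$ be generated by $\epsilon$, $\eta_1,\dots,\eta_n$ and the null sets. Write

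$$Y=M^n+R^n,\qquad M^n=\epsilon+Z^n .$$

Then $M^n$ is $\mathcal G_n$-measurable, and $R^n_x=\sum_{k>n}\sqrt{\lambda_k}\,\phi_k(x)\eta_k$ in $L^2(\mathbb P)$. So $R^n$ is independent of $\mathcal G_n$ and has the same law as $-R^n$. Since $R^n_x\to0$ in $L^2(\mathbb P)$, the process $Y$ is measurable for $\mathcal G_\infty=\sigma(\bigcup_n\mathcal G_n)$.

Let $B\subset\mathbb R^D$ be measurable and convex. If $B$ contains both points $M^n\pm R^n$, it contains $M^n$. Therefore, almost surely,

$$2\,\mathbb P(Y\in B\mid\mathcal G_n)=\mathbb E\big(\mathbf 1_B(M^n+R^n)+\mathbf 1_B(M^n-R^n)\,\big|\,\mathcal G_n\big)\le 1+\mathbf 1_B(M^n).$$

By Lévy's zero-one law (proposition B.1), almost surely on $\{Y\in B\}$ the left side exceeds 1 for all large $n$. Hence, almost surely,

$$Y\in B\ \Longrightarrow\ M^n\in B\ \text{ for all large } n.\tag{7}$$

Apply this to the balls $B=\{f\in\mathbb R^D:\sup_D|f-g|\le1/j\}$, where $j\ge1$ is an integer and $g$ runs through a countable dense subset of $C(\mathcal X)$. Outside one null set, (7) holds for all of these balls. For each $j$, the path $Y$ lies in one of radius $1/j$. So, for all large $n$ and $n'$,

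$$\sup_{\mathcal X}|Z^n-Z^{n'}|=\sup_D|M^n-M^{n'}|\le 2/j .$$

Thus $(Z^n)$ is almost surely a Cauchy sequence in $C(\mathcal X)$. ■

**Proof of theorem 2.2:** The $Z^n$ are the partial sums of (1). At each $x$, their almost sure limit agrees with their $L^2$ limit $Z_x$, so lemma 2.2 gives assertion 1. The definition of $Z_x$ does not involve $\mu$. Two continuous versions of $Z$ agree almost surely on $D$, hence on $\mathcal X$, which gives assertion 2.

The map $(s,y)\mapsto y(s)$ is jointly measurable. By the Fubini–Tonelli theorem, the conditions $\int|\phi_ny|\,d\mu<\infty$ define a Borel subset of $C(\mathcal S)$, on which the partial sums of (6) are Borel maps into $C(\mathcal X)$. The Cauchy criterion shows that $\mathcal C_\mu$ is Borel, and $m$ is then Borel as a pointwise limit.

By assertion 1, $W\in\mathcal C_\mu$ almost surely and $m(W)$ is a version of $Z$. We may therefore take $\epsilon=Y-m(W)$, a random element of $C(\mathcal X)$. By theorem 2.1 and its proof, it is centered Gaussian, has covariance (3), and is independent of $W$. Define

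$$\pi(y,A)=\mathbb P\big(m(y)+\epsilon\in A\big).$$

This is a Gaussian distribution with the required mean and covariance. Let $A\subset C(\mathcal X)$ and $F\subset C(\mathcal S)$ be Borel sets, and let $\mathbb P_W$ be the law of $W$. By Fubini's theorem and independence, $\pi(\cdot,A)$ is measurable and

$$\mathbb P(Y\in A,\ W\in F)=\mathbb P\big(m(W)+\epsilon\in A,\ W\in F\big)=\int_F\pi(y,A)\,\mathbb P_W(dy).$$

These are the defining properties of a regular conditional probability. ■

**Remark 1:** The $\sigma$-compact case is mentioned in [1, remark 6]. In fact, for a continuous process on *any* separable metric space, the series (1) almost surely has a continuous sum and converges uniformly on every compact set.

Indeed, the proof of (7) did not use compactness. Apply (7) to the sets $B=\{f:f(U\cap D)\subset J\}$, where $U$ runs through a countable base of open sets and $J$ through the intervals with rational endpoints. Outside one null set, for every $x$ and $r>0$, we obtain a neighborhood of $x$ on which $|Z^n-Z^{n'}|\le r$ for all large $n,n'$. So the limit exists and is continuous, and a finite covering gives uniform convergence on each compact set. □

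**Remark 2:** Full support was used only to pass from $\mathbb E(\xi Y_s)=0$ for $\mu$-almost every $s$ to the same equality for every $s\in\mathcal S$. As in [1, remark 7], it is therefore enough that the support of $\mu$ contain the points of $\mathcal S$ where $K(s,s)>0$. □

## 3. Illustration: The Brownian Sheet Observed on an Edge

Let $Y$ be the Brownian sheet on $\mathcal X=[0,1]^2$, so that $K(x,x')=(x_1\wedge x_1')(x_2\wedge x_2')$. Take $\mathcal S=[0,1]\times\{1\}$, identified with $[0,1]$ and equipped with Lebesgue measure. The eigenvalue problem is $\lambda\phi''=-\phi$ with $\phi(0)=\phi'(1)=0$. Writing $a_n=(n-\frac12)\pi$, we get

$$\lambda_n=a_n^{-2},\qquad \phi_n(x)=\sqrt2\,x_2\sin(a_nx_1).$$

The functions $\sqrt2\sin(a_nt)$ form an orthonormal basis of $L^2[0,1]$, and (6) is $x_2$ times the expansion of $y$ in this basis. For $y\in\mathcal C_\mu$, the conditional law is thus Gaussian with mean $x_2\,y(x_1)$ and covariance

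$$(x_1\wedge x_1')(x_2\wedge x_2'-x_2x_2').$$

In this example, lemma 2.2 recovers the almost sure uniform convergence of the sine series of Brownian motion, without any estimate on trigonometric sums.

## Appendix A. Measurable versions

Let $(x_i)$ be a dense sequence in $(\mathcal X,d)$. Let $p_k(x)$ be the first $x_i$ such that

$$d(x,x_i)+\|Y_x-Y_{x_i}\|_{L^2(\mathbb P)}<2^{-k}.$$

The map $p_k$ is Borel with countable range, so $(x,\omega)\mapsto Y_{p_k(x)}(\omega)$ is jointly measurable. For each $x$ we have $\sum_k\mathbb E|Y_{p_k(x)}-Y_x|<\infty$, so $Y_{p_k(x)}\to Y_x$ almost surely. The limit, set equal to 0 where it does not exist in $\mathbb R$, is a jointly measurable version of $Y$. If the paths of $Y$ are continuous, this limit is $Y$ itself.

## Appendix B. Lévy's zero-one law

The law states that $\mathbb P(A\mid\mathcal G_n)\to\mathbf 1_A$ almost surely for $A\in\mathcal G_\infty$. We used only the following part of it, which we prove by the classical first-passage argument.

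**Proposition B.1**

*Let $(\mathcal G_n)$ be an increasing sequence of $\sigma$-fields and let $A\in\sigma(\bigcup_n\mathcal G_n)$. Almost surely on $A$, we have $\mathbb P(A\mid\mathcal G_n)>1/2$ for all large $n$.*

**Proof:** Let $\delta>0$. Since $\bigcup_n\mathcal G_n$ is an algebra, there are $N$ and $A'\in\mathcal G_N$ with $\mathbb P(A\triangle A')\le\delta$. For $n\ge N$, let $E_n\in\mathcal G_n$ be the event that $A'$ occurs and that $n$ is the first index from $N$ on with $\mathbb P(A\mid\mathcal G_n)\le1/2$. Then $\mathbb P(E_n)\le2\,\mathbb P(E_n\setminus A)$. The $E_n$ are disjoint subsets of $A'$, so

$$\mathbb P\Big(\bigcup_nE_n\Big)\le2\,\mathbb P(A'\setminus A).$$

The part of $A$ where the conclusion fails lies in $(A\setminus A')\cup\bigcup_nE_n$. Its probability is at most $2\delta$, and $\delta$ is arbitrary. ■

## References

[1] X. Bay and B. Gauthier. *Extended Formula for Kriging Interpolation.* Preprint, École Nationale Supérieure des Mines de Saint-Étienne.

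[2] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[3] R. J. Adler. *An Introduction to Continuity, Extrema, and Related Topics for General Gaussian Processes.* IMS Lecture Notes–Monograph Series, 1990.

[4] K. Itô and M. Nisio. On the convergence of sums of independent Banach space valued random variables. *Osaka J. Math.*, 5:35–48, 1968.

[5] E. Sussman. A strengthened Orlicz–Pettis theorem via Itô–Nisio. arXiv:2210.02495, 2022.

[6] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[7] A. W. van der Vaart and J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*, 3:200–222, 2008.

[8] I. Steinwart. Conditioning of Banach space valued Gaussian random variables: an approximation approach based on martingales. arXiv:2404.03453, 2024.

[9] V. Tarieladze and N. Vakhania. Disintegration of Gaussian measures and average-case optimal algorithms. *J. Complexity*, 23:851–866, 2007.

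[10] B. Gauthier and X. Bay. Spectral approach for kernel-based interpolation. *Ann. Fac. Sci. Toulouse Math.* (6), 21(3):439–479, 2012.

[11] R. J. Tomkins. Convergence properties of conditional medians. *Canad. J. Statist.*, 6:169–177, 1978.
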